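# Identifiable Temporal-Instantaneous Representations in Superposition: A Sharp Limit on Relations per Concept

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are thought to hold more concepts than their activations have dimensions. Song et al. (2025) describe these concepts by a latent linear process with time-delayed and instantaneous relations, but their guarantees require no more concepts than dimensions, as well as independent non-Gaussian noise. We show that sparse relations can replace both requirements. Consider $m$-dimensional activations and concepts that each depend on their own last $L$ values. Suppose each concept has at most $(m-2)(L-1)$ coefficients on other concepts, and each ordered pair of concepts is unrelated at three or more lags. Then, generically, the dictionary and both causal graphs form the unique sparsest model of minimal width that fits the autocovariances. The number of concepts is arbitrary, and the noise may be Gaussian and correlated across concepts. Relations present at every lag are covered under a graphical condition. The bound is sharp up to one dimension: for large dictionaries, identifiability fails above $(m-1)(L-1)$ coefficients per concept. When there is no feedback between distinct concepts, we also give an exact recovery algorithm. It runs in polynomial time for constant overcompleteness and logarithmic out-degree.

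## 1 Introduction

Interpreting a large language model (LLM) means finding the concepts in its activations and the ways they influence one another. Under the superposition hypothesis, concepts are linear directions that outnumber the dimensions [1]. Sparse autoencoders (SAEs) are built on this premise.

Song et al. [2] connected SAEs with causal representation learning (CRL). They let concepts follow a structural vector autoregression and learn its time-delayed and instantaneous relations under a sparsity penalty. Their analysis leaves three questions open.

First, it assumes that the dictionary has full column rank. Their main experiments fit 3072 or 6144 concepts to 768 dimensions, so the regime of interest has no guarantee. Second, it needs independent non-Gaussian noise, which activations computed from discrete tokens cannot supply at this scale (Section 2). Third, their Theorem 1 determines the concepts only up to an invertible matrix, and a penalty on the instantaneous relations alone cannot remove that matrix. Some change of basis always eliminates every instantaneous relation.

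We ask whether the joint sparsity of both kinds of relations determines concepts in superposition. It does, and the limiting quantity is the number of relations per concept. Our contributions are:

1. We prove global, component-wise identifiability of the dictionary and both graphs from autocovariances, for any number of concepts and unknown supports (Theorem 1).
2. We prove a converse that matches this result up to one activation dimension (Theorem 2 and Corollary 1).
3. We give an exact recovery algorithm in superposition for graphs without feedback between distinct concepts (Theorem 3).

## 2 Problem Setting

Let $x_t\in\mathbb R^m$ be the centred activation at token $t$, and let $z_t\in\mathbb R^n$ be the concepts. We use the process of [2], with an optional residual $\nu_t$ and no restriction on $n$:

$$
x_t=Az_t+\nu_t,\qquad z_t=Mz_t+\sum_{\tau=1}^L B_\tau z_{t-\tau}+\epsilon_t. \tag{1}
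$$

The dictionary $A$ has columns $a_1,\dots,a_n$. The instantaneous matrix $M$ has zero diagonal and an acyclic graph. Put $W_0=I-M$, $W_\tau=-B_\tau$, and

$$
P(s)=\sum_{\tau=0}^L W_\tau s^{L-\tau}.
$$

The coefficient of a polynomial *at lag $\tau$* means its coefficient of $s^{L-\tau}$. We assume stability, meaning that all roots of $\det P$ lie inside the unit circle, and take the stationary solution. Write $R(h)=\mathbb E[x_{t+h}x_t^\top]$.

**Patterns.** The pattern $\mathcal G$ is the set of triples $(i,j,\tau)$ for which $z_{t-\tau,j}$ appears on the right of the equation for $z_{t,i}$. For $i\ne j$, let $r_{ij}$ count the lags $\tau\in\{0,\dots,L\}$ with $(i,j,\tau)\in\mathcal G$. The other $L+1-r_{ij}$ lags are *silent* for $j\to i$.

An edge $j\to i$ is *persistent* if it has at most two silent lags. For $i\ne k$, let $c_{ik}$ count the paths $k\to j\to i$ made of two persistent edges. Such a path is *open* if $k\to i$ has at least $2c_{ik}+3$ silent lags. The *load* of the pattern is

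$$
\Delta=\max_k\sum_{i\ne k}\min\{L-1,\ r_{ik}+2c_{ik}\}.
$$

If no edge is persistent, $\Delta$ is simply the largest number of coefficients from one concept to the others.

**Identifiability.** An *estimated model* is any stable model of the form (1), with $\hat n$ concepts and at most $L$ lags, that satisfies A1 below. Its pattern and noise covariances are unrestricted. Its matrix $\hat M$ has zero diagonal and may be cyclic, provided $I-\hat M$ is invertible. It is *equivalent* to the true model if

$$
\hat A=AS,\qquad \hat M=S^{-1}MS,\qquad \hat B_\tau=S^{-1}B_\tau S
$$

for a monomial matrix $S$, that is, a permutation times an invertible diagonal matrix.

A statement holds *generically* if it holds for almost every stable choice of coefficients on $\mathcal G$, for every noise covariance $\Sigma\succ0$, and for almost every $A$, in that order.

**Remark on the Noise.** Suppose $A$ has full column rank and $\nu_t=0$, as in [2]. In a text of $N$ tokens from a vocabulary of size $V$, the vector $(\epsilon_{L+1},\dots,\epsilon_N)$ is a function of the text, so it takes at most $V^N$ values. If its coordinates are independent and non-constant, it takes at least $2^{n(N-L)}$ values. For $N\ge2L$ and $V\le2^{16}$, this forces $n\le32$. We therefore place conditions only on second moments.

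## 3 Theoretical Guarantees

When $n>m$, the activations cannot be linearly unmixed and in general are not a finite autoregression. We work instead with the *modes* of the process. A mode is a root $\lambda$ of $\det P$ together with the line spanned by $Av_\lambda$, where $P(\lambda)v_\lambda=0$.

**Theorem 1 (Identifiability in Superposition).** *Suppose that the following conditions hold.*

- *A1 (White noise). The processes $\epsilon_t$ and $\nu_t$ are zero-mean white noises, uncorrelated with each other at all lags, and $\Sigma=\operatorname{Cov}(\epsilon_t)\succ0$.*
- *A2 (Self-dynamics). $L\ge2$, and $(i,i,\tau)\in\mathcal G$ for all $i$ and $1\le\tau\le L$.*
- *A3 (Persistent edges). Every persistent edge, if there is any, is the first edge of some open path and the second edge of some open path.*
- *A4 (Load). $\Delta\le(m-2)(L-1)$.*

*Then the following holds generically. Every estimated model with $\hat n\le n$ that reproduces $R(1),\dots,R(2nL)$ has $\hat n=n$. If also*

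$$
\|\hat M\|_0+\sum_\tau\|\hat B_\tau\|_0\le|\mathcal G|,
$$

*then it is equivalent to the true model.*

**Proof Sketch.** Appendix A.1 gives the proof in four steps. First, the autocovariances determine the modes. Second, we show by perturbing a diagonal $P$ that the modes determine the model locally, even after one activation coordinate is deleted. Likewise, the pattern locally determines the latent basis even after one lag is deleted.

The last two steps make these statements global. At a generic point, a competitor with no more coefficients must have the same tangent space as the true model. The spare coordinate then shows that $\hat A=AS$ and $\hat P=UPS$ for constant matrices $U,S$. The spare lag shows that $U$ and $S$ are monomial.

**Discussion.** No condition bounds $n$ or requires weak coupling. Without persistent edges, the lagged graph may have any shape, including feedback loops. Since $\Sigma$ is arbitrary, the noise terms may share hidden causes. The concepts need not fire sparsely. For the values $m=768$ and $L=20$ used in [2], A4 allows a load of 14,554.

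The size of the bound has a simple explanation. Each concept contributes $L$ modes, and each mode carries $m$ numbers. The concept's own direction and self-dynamics use $(m-1)+L$ of these, which leaves $(m-1)(L-1)$ for its relations. The next result shows that the rest of the autocovariance is almost entirely absorbed by the unknown $\Sigma$.

**Theorem 2 (Capacity Limit).** *Suppose A1 and A2 hold and*

$$
\frac1n\sum_{i\ne k}r_{ik}>(m-1)(L-1)+\frac{m^2L^2}{n}.
$$

*Then for almost every stable $(A,M,\{B_\tau\},\Sigma)$, infinitely many pairwise inequivalent models have the same pattern and the same autocovariances at every lag. With Gaussian noise, they generate the same law.*

The proof is in Appendix A.2.

**Corollary 1 (Sharp Threshold).** *Suppose A1 and A2 hold, no edge is persistent, and every concept has exactly $r$ coefficients on other concepts. Let*

$$
m^*=1+\left\lceil \frac r{L-1}\right\rceil .
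$$

*If $m>m^*$, the conclusion of Theorem 1 holds for every $n$. If $m<m^*$, it fails whenever $n>m^2L^2$, even if the pattern is known.*

*Proof.* Here A3 is vacuous and $\Delta=r$, so $m>m^*$ gives A4. If $m<m^*$, then $r\ge(m-1)(L-1)+1$, and Theorem 2 applies. ∎

**Corollary 2 (Relations Present at Every Lag).** *Suppose A1 and A2 hold and all $B_\tau$ have the same support. Suppose each concept has at most $d$ lagged children other than itself and at most $d$ instantaneous children. Let $L\ge2d+3$ and $m\ge2d+2$.*

*If no row support of $B_1$ is contained in another, and no column support is contained in another, then the conclusion of Theorem 1 holds. When $M=0$, this condition is also necessary.*

*Proof.* The persistent edges are exactly the lagged edges. Since $c_{ik}\le d$, a lagged path $k\to j\to i$ with $i\ne k$ is open whenever $k\to i$ is not a lagged edge. Non-containment of columns extends each edge forward to an open path, and non-containment of rows extends it backward. This gives A3. Also

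$$
\Delta\le d(L-1)+d+2d^2\le2d(L-1),
$$

which gives A4.

For necessity, let $M=0$ and let the support of column $j$ lie in that of column $k$. Replace $(A,P)$ by $(AS,PS)$, where $S=I+te_je_k^\top$ and $t$ cancels $(B_1)_{jk}$. This preserves $x_t$, removes a lagged coefficient, and adds one instantaneous coefficient. The new model is no denser and is not equivalent. For nested rows, apply the corresponding row operation to $P$ and $\epsilon_t$. ∎

**Discussion.** Corollary 1 fixes the required dimension to within one. Corollary 2 covers relations spread over the whole window, which Song et al. report in LLM activations. In both cases, a dimension independent of $n$ suffices.

## 4 Implementation

Theorem 1 does not say how to find the sparsest model. We now do so when the *summary graph*, which has an edge $j\to i$ whenever $r_{ij}>0$, is acyclic. Self-dynamics remain present. The procedure has three parts: mode extraction, concept detection, and sparsification.

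**Theorem 3 (Exact Recovery).** *Suppose A1 and A2 hold, no edge is persistent, and the summary graph is acyclic with out-degree at most $d\ge1$. Let $m\ge2d+2$. Given $n,L,d$ and $R(1),\dots,R(2nL)$, an algorithm generically recovers $(A,M,\{B_\tau\})$ up to equivalence. It finds the roots of one polynomial of degree $nL$, and otherwise uses*

$$
\bigl(22\lceil n/m\rceil\bigr)^d\operatorname{poly}(m,n,L)
$$

*exact arithmetic operations and comparisons.*

The rest of this section gives the algorithm and proves the theorem.

### 4.1 Mode Extraction

Step 1 of Appendix A.1 shows that, generically,

$$
R(h)=\sum_{\lambda\in\Lambda}\lambda^h(Av_\lambda)(Ag_\lambda)^\top,\qquad h\ge1, \tag{2}
$$

where $\Lambda$ consists of the $nL$ distinct nonzero roots of $\det P$ and every summand is nonzero.

We apply Prony's method. By (2), the given matrices satisfy exactly one monic scalar recurrence of order $nL$. A linear solve finds it, and its roots are $\Lambda$. A Vandermonde solve then gives each summand, and hence a nonzero vector $y_\lambda$ proportional to $Av_\lambda$.

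Write $p_k=P_{kk}$, and let $\Lambda_k$ be its roots. Acyclicity gives $\det P=\prod_kp_k$. For $\lambda\in\Lambda_k$, the vector $v_\lambda$ is supported on $k$ and its descendants, and we normalize it by $v_{\lambda,k}=1$. The algorithm does not yet know the partition of $\Lambda$ into the sets $\Lambda_k$.

### 4.2 Concept Detection

We maintain a set $K$ of recovered concepts that is closed under taking children, starting from $K=\varnothing$. After rescaling the true concepts, we may assume that $A_K$ and $P_{KK}$ are known. Call $k\notin K$ *ready* if all its children lie in $K$. A ready concept exists until all concepts are recovered. For such a concept,

$$
v_\lambda=e_k-P_{KK}(\lambda)^{-1}P_{Kk}(\lambda),\qquad\lambda\in\Lambda_k, \tag{3}
$$

where vectors indexed by $K$ are padded with zeros.

Split $K$ into as few blocks as possible of size at most $\lfloor(m-2)/(2d)\rfloor$. Let $\mathcal I$ consist of all unions of $d$ blocks, or of $K$ alone if there are fewer than $d$ blocks. Every $I\in\mathcal I$ satisfies $2|I|+2\le m$, and every set of at most $d$ recovered concepts lies in some $I$. There are at most $8d\lceil n/m\rceil$ blocks, so $|\mathcal I|\le(22\lceil n/m\rceil)^d$.

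Let $\Lambda'$ be a set of at least two unassigned roots, and let $I\in\mathcal I$. Consider the complex linear system

$$
t_\lambda y_\lambda+A_KP_{KK}(\lambda)^{-1}Q(\lambda)=a,\qquad\lambda\in\Lambda'. \tag{4}
$$

The unknowns are the scalars $t_\lambda$, the vector $a$, and a polynomial vector $Q$ of degree at most $L$ supported on $I$. Say that $\Lambda'$ *passes* if, for some $I$, there is a solution with $t\ne0$.

**Lemma 1.** *Generically, $\Lambda'$ passes if and only if $\Lambda'\subseteq\Lambda_k$ for a ready $k$. For $\Lambda'=\Lambda_k$, every solution with $t\ne0$ has the form*

$$
a=\gamma a_k+A_K\beta,\qquad Q=\gamma P_{Kk}+P_{KK}\beta+p_k\alpha, \tag{5}
$$

*where $\gamma\ne0$ and $\alpha,\beta\in\mathbb C^K$.*

*Proof.* By rescaling $t_\lambda$, assume $y_\lambda=Av_\lambda$. Sufficiency follows from (3), with $I$ containing the children of $k$.

Conversely, take a solution and put $u_\lambda=t_\lambda v_\lambda+P_{KK}(\lambda)^{-1}Q(\lambda)$, so that $Au_\lambda=a$. Each difference $u_\lambda-u_\mu$ lies in a subspace of dimension at most $2|I|+2\le m$, determined by $P,K,I,\lambda,\mu$. For fixed $P$ there are finitely many such subspaces, and almost every $A$ is injective on all of them. Thus $u_\lambda=u$ does not depend on $\lambda$.

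Outside $K$ we have $u=t_\lambda v_\lambda$, and no $v_\lambda$ vanishes there. So all $t_\lambda$ are nonzero, and the $v_\lambda$ have the same support outside $K$. By acyclicity, the roots belong to a single $\Lambda_k$. Coordinate $k$ shows that all $t_\lambda$ equal some $\gamma\ne0$.

Suppose $k$ is not ready. Let $i$ be its first proper descendant outside $K$ in a topological order. No parent of $i$ lies in $K$, so its only parent among $k$ and the descendants of $k$ is $k$ itself. Hence $v_{\lambda,i}=-P_{ik}(\lambda)/p_i(\lambda)$. Generically these values are distinct for distinct $\lambda\in\Lambda_k$, because $P_{ik}$ is nonzero there and the $L$ values of the monic polynomial $p_i$ are free. This contradicts the constancy of $u_\lambda$.

Finally, write $u=\gamma e_k+\beta$. If $\Lambda'=\Lambda_k$, then (3) shows that $Q-\gamma P_{Kk}-P_{KK}\beta$ vanishes on $\Lambda_k$. It therefore equals $p_k\alpha$ for a constant vector $\alpha$. Together with $a=Au$, this gives (5). ∎

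The algorithm tests all pairs of unassigned roots, which reveals $\Lambda_k$ for each ready $k$. It chooses one such set, forms $p_k=\prod_{\lambda\in\Lambda_k}(s-\lambda)$, and finds a solution of (4) with $\Lambda'=\Lambda_k$ and $t\ne0$.

### 4.3 Sparsification

It remains to remove $\alpha$ and $\beta$ from (5). Visit $i\in K$ in reverse order of recovery, so that parents come before children. Once the contributions of the earlier indices have been subtracted,

$$
Q_i=\gamma P_{ik}+\beta_ip_i+\alpha_ip_k .
$$

We claim that $(\alpha_i,\beta_i)$ is the only pair $(\alpha',\beta')$ for which $Q_i-\beta'p_i-\alpha'p_k$ vanishes at three or more lags. It has this property because $k\to i$ has three silent lags.

Any other pair would give a linear dependence among $P_{ik},p_i,p_k$ on three lags, with a nonzero coefficient on $p_i$ or $p_k$. Generically, all $2\times2$ minors of the coefficients of $(p_i,p_k)$ are nonzero. This excludes the dependence when all three lags are silent. Otherwise, the $3\times3$ determinant contains a free coefficient of $P_{ik}$ with a nonzero cofactor, so it is generically nonzero. The claim follows.

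We find $(\alpha_i,\beta_i)$ by trying each pair of lags. We then subtract $\beta_i(a_i,P_{Ki})$ from $(a,Q)$ and $\alpha_ip_k$ from $Q_i$. The sweep ends with $\gamma(a_k,P_{Kk})$. Dividing by a nonzero entry of $a$ makes this real and fixes the scale of concept $k$, which is added to $K$. Rescaling preserves all the genericity conditions used above.

There are $n$ rounds, each with $O((nL)^2|\mathcal I|)$ linear systems of polynomial size. This proves Theorem 3. ∎

## 5 Related Work

**LLM Interpretability.** Uniqueness results for overcomplete dictionaries and SAEs assume that few features are active at once [3, 4]. Theorem 1 puts sparsity on the relations and allows dense Gaussian concepts. The model and the joint sparsity criterion come from [2], whose analysis builds on [5].

**Source Separation and Hidden Processes.** Overcomplete independent component analysis uses independent sources that are non-Gaussian, with at most one exception [6, 7]. Second-order methods use uncorrelated sources with different spectra [8, 9]. Our diagonal base point is close to that setting. Haufe et al. [10] separate sparsely interacting autoregressive sources under invertible mixing and non-Gaussian noise. Autoregressions with hidden components are studied in [11, 12], where the observations are known coordinates of the state. Elvira [13] discusses sparsity as a way to select a latent basis in state-space models. Theorem 1 gives conditions under which such a selection is unique.

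**Causal Representation Learning.** Instantaneous latent relations have been identified through interventions [14], sufficiently variable transitions [15], and nonstationarity [16], all under invertible mixing. CaRiNG [17] allows non-invertible mixing but requires the latents to be recoverable from a window of observations. Mechanism sparsity [18] also uses non-containment conditions on the graph. It assumes that the transition Jacobians span the whole support space, whereas we have only $L+1$ matrices however large the graph is.

**Algebraic Identifiability.** Passing from local identifiability with slack to global identifiability through tangent spaces is an idea from tensor decomposition [19, 20]. Comparing an unknown graph with its competitors through their measurement varieties follows unlabeled rigidity theory [21]. The final matching of rows to columns is the argument of LiNGAM [22]. The covering sets in Section 4.2 adapt information-set decoding [23].

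## 6 Conclusion

Sparse temporal and instantaneous relations generically identify any number of concepts in superposition from second moments alone. The available budget is about $(m-1)(L-1)$ coefficients per concept, so additional lags can substitute for additional dimensions. Without feedback between concepts, recovery is also efficient when the degree is bounded, or when it is logarithmic and the overcompleteness is constant. Efficient recovery with feedback, and the number of tokens required, remain open.

## A Technical Appendices

### A.1 Proof for Theorem 1

We use the following standard consequence of Sard's theorem twice.

**Lemma 2.** *Let $\mathcal R\subseteq\mathbb R^p\times\mathbb R^q$ be semialgebraic. Almost every $\theta\in\mathbb R^p$ has the following property. For every $(\theta,\hat\theta)\in\mathcal R$ and every $\delta\theta$, some smooth curve in $\mathcal R$ passes through $(\theta,\hat\theta)$ with velocity $\delta\theta$ in its first component.*

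*Proof.* Every semialgebraic set is a finite union of smooth submanifolds [24, §2.9]. By Sard's theorem, almost every $\theta$ is a regular value of the projection from each of them. ∎

#### Step 1: Autocovariances Determine the Modes

Let $F$ be the companion matrix of the state $(z_t,\dots,z_{t-L+1})$. Let $\Gamma$ be the covariance of this state, and let $J=[I\ 0\ \cdots\ 0]$. Then

$$
\Gamma=F\Gamma F^\top+J^\top W_0^{-1}\Sigma W_0^{-\top}J,\qquad R(h)=AJF^h\Gamma J^\top A^\top\quad(h\ge1).
$$

We have $\Gamma\succ0$. Indeed, suppose $\sum_qb_q^\top z_{t-q}=0$, and take the least $q$ with $b_q\ne0$. The covariance with $\epsilon_{t-q}$ gives $b_q^\top W_0^{-1}\Sigma=0$, which is impossible.

By A2, the pattern admits diagonal $P$ with $nL$ distinct nonzero roots. Hence almost every $P$ has $nL$ distinct nonzero roots. The eigenvectors of $F$ are

$$
\xi_\lambda=(v_\lambda,\lambda^{-1}v_\lambda,\dots,\lambda^{1-L}v_\lambda).
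$$

They span $\mathbb C^{nL}$, so the $v_\lambda$ span $\mathbb C^n$.

Let $\ell_\lambda$ be the dual basis and put $g_\lambda=J\Gamma\ell_\lambda$. This gives (2). The equation for $\Gamma$ shows that each block of $\Gamma\ell_\lambda$ after the first is $\lambda$ times the preceding block. Since $\Gamma\ell_\lambda\ne0$, we get $g_\lambda\ne0$. For almost every $A$, all summands in (2) are therefore nonzero.

Pad the estimated model to $L$ lags. Let $\chi$ and $\hat\chi$ be the characteristic polynomials of $F$ and $\hat F$. The difference $R(h)-\hat R(h)$ obeys the recurrence $\chi\hat\chi$, whose order is at most $2nL$. It therefore vanishes for all $h\ge1$. Applying the recurrence $\hat\chi$ to (2) gives $\hat\chi(\lambda)=0$ for every $\lambda\in\Lambda$. Thus $\hat n=n$ and $\hat\chi=\chi$. Comparing summands, we can scale the null vectors so that

$$
\hat A\hat v_\lambda=Av_\lambda\ne0\qquad(\lambda\in\Lambda). \tag{6}
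$$

The rest of the proof uses only the common roots and (6), so it does not involve $\Sigma$.

#### Step 2: Local Rigidity

Let $\mathcal V$ be the linear space of real matrix polynomials supported on $\mathcal G\cup\{(i,i,0):i\le n\}$. Thus we temporarily free the diagonal of $W_0$. Define $\hat{\mathcal V}$ in the same way from the estimated pattern, so that $\dim\hat{\mathcal V}\le\dim\mathcal V$. There are finitely many possible $\hat{\mathcal V}$, and we fix one.

We will show, for almost every $(A,P)\in\mathbb R^{m\times n}\times\mathcal V$, that (6) forces $\hat A=AS$ and $\hat P=UPS$ with $U,S$ monomial. This statement is invariant under scaling the rows of $P$. By Fubini's theorem, it then holds for almost every normalized $P$ and almost every $A$.

Call $(A,P)$ *regular* if $\det P$ has $nL$ distinct nonzero roots and every $Av_\lambda$ is nonzero. At such a pair, the derivative of the modes is

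$$
D(\delta A,\delta P)=\bigl(\delta\lambda,\ \ \delta A\,v_\lambda+A\,\delta v_\lambda \bmod \mathbb CAv_\lambda\bigr)_{\lambda\in\Lambda},
$$

where

$$
\delta P(\lambda)v_\lambda+\delta\lambda\,P'(\lambda)v_\lambda+P(\lambda)\,\delta v_\lambda=0 .
$$

This defines $D$ for every $\delta P$ of degree at most $L$. Taking $\delta\lambda=0$ and $\delta v_\lambda=-Yv_\lambda$ shows that, for all constant matrices $X,Y$,

$$
D(AY,\ XP+PY)=0. \tag{7}
$$

The map $(X,Y)\mapsto(AY,XP+PY)$ is injective. If its value is zero, then $P(\lambda)Yv_\lambda=0$, so $Yv_\lambda$ is a multiple of $v_\lambda$. The equation $AY=0$ makes this multiple zero. Hence $Y=0$, and then $X=0$.

The directions in (7) with $X,Y$ diagonal are called *trivial*. They form a space of dimension $2n$. We use two notions of rigidity:

- A regular pair is *rigid* if every zero of $D$ with $\delta P\in\mathcal V$ is trivial.
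- Put $\mathcal V_\tau=\mathcal V+\mathbb R^{n\times n}s^{L-\tau}$. The polynomial $P$ is *$\tau$-rigid* if $XP+PY\in\mathcal V_\tau$ forces $X,Y$ to be diagonal.

**Lemma 3.** *Under A2–A4, almost every $P\in\mathcal V$ is $\tau$-rigid for all $0\le\tau\le L$, and almost every $(A',P)\in\mathbb R^{(m-1)\times n}\times\mathcal V$ is regular and rigid.*

*Proof.* It suffices to find one example of each property. For $\tau$-rigidity, this is because it is a maximal-rank condition on a matrix that is linear in $P$.

For rigidity, allow complex parameters. The regular pairs form the complement of a proper algebraic subset, so they form a connected set. On this set, roots and null vectors are locally holomorphic, and failure of rigidity is locally the vanishing of holomorphic minors. If one pair is rigid, the identity theorem shows that these minors do not all vanish on any open set. Their common real zeros then form a null set. At a real pair, the complex kernel is invariant under conjugation, so real and complex rigidity agree.

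We now construct the example. Choose $A'$ so that any set of at most $m-1$ of its columns $a'_i$ is independent. Choose $w\in\mathcal V$ generically among the elements supported on persistent edges. Then choose $P_0=\operatorname{diag}(p_1,\dots,p_n)$, with the $p_i$ generic among monic polynomials of degree $L$ with distinct real roots. Let $\Lambda_k$ be the roots of $p_k$. Put $P_\eta=P_0+\eta w$, and let $D_\eta$ be the derivative of the modes at $(A',P_\eta)$.

**Claim (a).** *If $XP_0+P_0Y\in\mathcal V_\tau$, then the off-diagonal entries of $X,Y$ are supported on persistent edges. If also $Xw+wY+X'P_0+P_0Y'\in\mathcal V_\tau$ for some $X',Y'$, then $X,Y$ are diagonal.*

If $j\to i$ is not persistent, then $X_{ij}p_j+Y_{ij}p_i$ vanishes at two or more lags. All $2\times2$ coefficient minors of $(p_i,p_j)$ are nonzero, so $X_{ij}=Y_{ij}=0$.

Now let $k$ and $i$ be the ends of an open path, and write $c=c_{ik}$. Then $w_{ik}=0$, and the $(i,k)$ entry of the second expression is

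$$
\sum_j\bigl(X_{ij}w_{jk}+Y_{jk}w_{ij}\bigr)+X'_{ik}p_k+Y'_{ik}p_i,
$$

where $j$ runs over the $c$ persistent paths from $k$ to $i$. This entry vanishes at $2c+2$ silent lags other than $\tau$.

The $2c+2$ displayed polynomials are generically independent on these lags. Each of the $2c$ distinct entries of $w$ has free coefficients at $2c$ or more of them. We can therefore specialize those entries to monomials at distinct lags. The determinant then reduces to a nonzero minor of $(p_i,p_k)$. Hence $X_{ij}=Y_{jk}=0$ along every open path, and A3 completes the claim.

For $i\ne k$, let $\mathcal U_{ik}$ be spanned by the monomials allowed in entry $(i,k)$ of $\mathcal V$, together with $w_{jk}$ and $w_{ij}$ for all persistent paths $k\to j\to i$. Then $\dim\mathcal U_{ik}\le r_{ik}+2c_{ik}$.

**Claim (b).** *If $D_0(\delta A,Q)=0$ and $Q_{ik}\in\mathcal U_{ik}$ for all $i\ne k$, then $(\delta A,Q)=(A'Y',X'P_0+P_0Y')$ for some $X',Y'$.*

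Fix $k$. For $\lambda\in\Lambda_k$ we have $v_\lambda=e_k$. The equation $D_0(\delta A,Q)=0$ says that $Q_{kk}(\lambda)=0$ and

$$
\delta a_k=\sum_i a'_if_i(\lambda),
$$

where $f_i=Q_{ik}/p_i$ for $i\ne k$, and $f_k(\lambda)$ is some scalar. We show that every $f_i$ is constant on $\Lambda_k$. Fix $\lambda_0\in\Lambda_k$ and subtract its equation from the others:

$$
\sum_i a'_i\bigl(f_i(\lambda)-f_i(\lambda_0)\bigr)=0,\qquad\lambda\in\Lambda_k\setminus\{\lambda_0\}. \tag{8}
$$

Call $i$ *full* if $i=k$ or $\dim\mathcal U_{ik}\ge L-1$. For full $i$, treat the $q_i=L-1$ differences in (8) as free unknowns. For other $i$, the unknown is $Q_{ik}$, which has $q_i=\dim\mathcal U_{ik}$ coordinates. In that case write $f_i(\lambda)=u_{i\lambda}Q_{ik}(\lambda)$, where $u_{i\lambda}=1/p_i(\lambda)$.

By A4, $\sum_iq_i\le(m-1)(L-1)$. Go cyclically through the $L-1$ roots other than $\lambda_0$, assigning the next $q_i$ roots to each $i$ in turn. Each root is assigned at most $m-1$ times.

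Temporarily set $u_{i\lambda}=1$ on the roots assigned to $i$, and $u_{i\lambda}=0$ elsewhere. Each equation in (8) now involves at most $m-1$ columns of $A'$, so all its coefficients vanish. Thus the differences for full indices are zero, and each remaining $Q_{ik}$ vanishes at $q_i$ points. The space $\mathcal U_{ik}$ was fixed before $p_k$, and $q_i$ generic evaluations determine an element of it. So $Q_{ik}=0$.

The system (8) therefore has only the zero solution for one choice of $u$, and hence for generic $u$. The map $p_i\mapsto(p_i(\lambda))_{\lambda\in\Lambda_k}$ is an affine bijection from monic polynomials to $\mathbb R^L$. The same conclusion thus holds for our generic $p_i$.

Let $Y'_{ik}$ be the constant value of $f_i$. Then $\delta a_k=\sum_ia'_iY'_{ik}$. For every $i$, the polynomial $Q_{ik}-Y'_{ik}p_i$ vanishes on $\Lambda_k$, so it equals $X'_{ik}p_k$ for a scalar $X'_{ik}$. This proves the claim.

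*The polynomial $P_\eta$ is $\tau$-rigid.* Let $E_\eta(X,Y)=XP_\eta+P_\eta Y\bmod\mathcal V_\tau$. Take $\kappa=(X,Y)\in\ker E_0$, and take $\gamma$ in a fixed complement of $\ker E_0$. For $\eta\ne0$,

$$
\eta^{-1}E_\eta(\kappa+\eta\gamma)=(Xw+wY\bmod\mathcal V_\tau)+E_\eta\gamma .
$$

The right side is a linear map of $(\kappa,\gamma)$ that extends continuously to $\eta=0$. By Claim (a), each zero of the limiting map has diagonal $\kappa$, and $\kappa$ determines $\gamma$. Its kernel therefore has dimension at most $2n$. Kernel dimension is upper semicontinuous, so $\dim\ker E_\eta\le2n$ for small $\eta\ne0$. The diagonal pairs already fill this dimension.

*The pair $(A',P_\eta)$ is rigid.* By Claim (b), the kernel of $D_0$ in $\mathbb R^{(m-1)\times n}\times\mathcal V$ consists of elements $\kappa=(A'Y,XP_0+P_0Y)$ with $XP_0+P_0Y\in\mathcal V$. Take $\gamma=(\delta A,\delta P)$ in a fixed complement of this kernel. By (7),

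$$
\eta^{-1}D_\eta(\kappa+\eta\gamma)=D_\eta(\delta A,\ \delta P-Xw-wY).
$$

Suppose the right side vanishes at $\eta=0$. By the first part of Claim (a), the off-diagonal entries of $\delta P-Xw-wY$ lie in the spaces $\mathcal U_{ik}$. Claim (b) then gives

$$
Xw+wY+X'P_0+P_0Y'=\delta P\in\mathcal V.
$$

By Claim (a), $X$ and $Y$ are diagonal. Again $\kappa$ determines $\gamma$. Semicontinuity shows that the kernel of $D_\eta$ in $\mathbb R^{(m-1)\times n}\times\mathcal V$ has dimension at most $2n$ for small $\eta\ne0$. ∎

#### Step 3: Using the Spare Dimension

Let $A'$ consist of the first $m-1$ rows of $A$. By Lemma 3, we may assume that $(A',P)$ is regular and rigid. From now on, restrict $D$ to $\mathbb R^{m\times n}\times\mathcal V$.

Suppose that $D(\delta A,\delta P)=(0,\omega_\lambda e_m)_\lambda$ for some scalars $\omega_\lambda$. Deleting the last row gives a zero of the derivative at $(A',P)$, which must be trivial. After subtracting the corresponding trivial direction at $(A,P)$, we are left with $(e_mb^\top,0)$ for a real vector $b$. Since $A'v_\lambda\ne0$, the vector $e_m$ is not a multiple of $Av_\lambda$. Therefore

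$$
\omega_\lambda=b^\top v_\lambda\qquad\text{for all }\lambda. \tag{9}
$$

If $\omega=0$, then $b=0$. Hence $(A,P)$ is rigid, and the real rank of $D$ is $mn+\dim\mathcal V-2n$.

Let $\hat D$ be the derivative at $(\hat A,\hat P)$, restricted to $\mathbb R^{m\times n}\times\hat{\mathcal V}$. By (6), it has the same target space as $D$. It vanishes on its own trivial directions, so

$$
\operatorname{rank}\hat D\le mn+\dim\hat{\mathcal V}-2n\le\operatorname{rank}D.
$$

Being regular with the same modes is a semialgebraic relation, by the Tarski–Seidenberg theorem. Differentiating along the curves supplied by Lemma 2 gives $\operatorname{im}D\subseteq\operatorname{im}\hat D$. The two images are therefore equal.

For each $j$, this common image contains

$$
\hat D(e_me_j^\top,0)=(0,\hat v_{\lambda,j}e_m)_\lambda .
$$

By (9), there is a real matrix $T$ with $\hat v_\lambda=Tv_\lambda$ for all $\lambda$. It is invertible because the $\hat v_\lambda$ span $\mathbb C^n$. Equation (6) gives $\hat AT=A$.

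Put $S=T^{-1}$ and $U=\hat W_0TW_0^{-1}$. Then $\hat PT-UP=\sum_{\tau=1}^LN_\tau s^{L-\tau}$ has no term of degree $L$, and it annihilates $v_\lambda$ at $s=\lambda$. Thus $[N_1\ \cdots\ N_L]\,\xi_\lambda=0$ for every $\lambda$, so all $N_\tau$ vanish. We have shown that

$$
\hat A=AS,\qquad\hat P=UPS.
$$

#### Step 4: Using the Spare Lag

Let $\phi(X,Y)=XP+PY$, let $\mathcal O=\operatorname{im}\phi$, and put $\mathcal V'=U^{-1}\hat{\mathcal V}S^{-1}$. Apply Lemma 2 to the relation $UPS\in\hat{\mathcal V}$ between $P\in\mathcal V$ and invertible pairs $(U,S)$. Differentiating gives

$$
\mathcal V+\mathcal O\subseteq\mathcal V'+\mathcal O. \tag{10}
$$

For any subspace $\mathcal W$,

$$
\dim(\mathcal W+\mathcal O)=\dim\mathcal W+2n^2-\dim\phi^{-1}(\mathcal W).
$$

By Lemma 3, $\phi^{-1}(\mathcal V)$ consists exactly of the diagonal pairs, so it has dimension $2n$. The space $\phi^{-1}(\mathcal V')$ contains the $2n$-dimensional family

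$$
(U^{-1}X_0U,\ SY_0S^{-1}),\qquad X_0,Y_0\text{ diagonal}. \tag{11}
$$

Since $\dim\mathcal V'\le\dim\mathcal V$, equality holds in (10).

The space $\mathcal V'$ is spanned by elements $Ns^{L-\tau}$ that involve a single lag. Write such an element as $\delta P+XP+PY$ with $\delta P\in\mathcal V$. Then $XP+PY\in\mathcal V_\tau$, so $\tau$-rigidity makes $X,Y$ diagonal. The element therefore lies in $\mathcal V$.

Hence $\mathcal V'\subseteq\mathcal V$, and every pair in (11) is diagonal. An invertible matrix that conjugates all diagonal matrices to diagonal matrices is monomial. So $U$ and $S$ are monomial.

Finally, return to unit diagonals. We have

$$
I-\hat M=(US)(I-S^{-1}MS).
$$

The left side has a nonzero diagonal. A nontrivial cycle in the permutation of $US$ would therefore give a directed cycle in $S^{-1}MS$, which is impossible. So $US$ is diagonal, and comparing diagonals gives $US=I$. The two models are equivalent. ∎

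### A.2 Proof for Theorem 2

Let $\theta=(A,M,\{B_\tau\})$, which has $mn+|\mathcal G|$ coordinates. Define

$$
\rho(\theta,\Sigma)=(R(1),\dots,R(2nL)).
$$

This map is rational in $\theta$ and linear in $\Sigma$.

**Step 1: Bounding the Total Rank.** By (2), a generic value of $\rho$ is specified by $nL$ pairs, each consisting of a root and an $m\times m$ matrix of rank one. The collection is closed under conjugation. Each pair accounts for $1+(2m-1)$ real parameters, so $\operatorname{rank}d\rho\le2mnL$.

**Step 2: The Rank Absorbed by the Noise.** We claim that the linear map $\Sigma\mapsto\rho(\theta,\Sigma)$ on symmetric matrices has rank at least $mL(n-mL)$ for almost every $\theta$. By rationality, one example suffices.

Take $A$ generic and $P$ diagonal, generic among stable choices with real roots. Put $\tilde p_i(y)=1-\sum_\tau(B_\tau)_{ii}y^\tau$, and expand

$$
\frac1{\tilde p_k(y)}=\sum_{\lambda\in\Lambda_k}\frac{\kappa_\lambda}{1-\lambda y},\qquad\kappa_\lambda\ne0.
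$$

The moving-average representation of $z_t$ gives

$$
R(h)=\sum_k\sum_{\lambda\in\Lambda_k}\kappa_\lambda\lambda^h\,a_k\Bigl(\sum_i\frac{\Sigma_{ik}}{\tilde p_i(\lambda)}\,a_i\Bigr)^{\!\top}.
$$

Thus $\rho$ is an injective linear function of the matrices

$$
G_k=\sum_i\Sigma_{ik}\;a_i\otimes\bigl(1/\tilde p_i(\lambda)\bigr)_{\lambda\in\Lambda_k}\in\mathbb R^m\otimes\mathbb R^L .
$$

For fixed $k$ and $i\ne k$, both tensor factors range freely over open sets. If $k\le n-mL$, the tensors with $i>k$ therefore span $\mathbb R^m\otimes\mathbb R^L$. For $k=1,\dots,n-mL$ in turn, we can choose the entries $\Sigma_{ik}$ with $i>k$ to give $G_k$ any prescribed value. These choices do not alter the earlier matrices $G_j$. This proves the claim.

**Step 3: Counting the Remaining Freedom.** Near almost every point, $\rho$ has constant rank, so its fibre is a manifold with tangent space $\ker d\rho$. The projection of this space to the $\theta$ coordinates has dimension

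$$
mn+|\mathcal G|-\operatorname{rank}d\rho+\operatorname{rank}\partial_\Sigma\rho\ \ge\ mn+|\mathcal G|-mnL-m^2L^2 .
$$

Since $|\mathcal G|=nL+\sum_{i\ne k}r_{ik}$, the hypothesis makes this larger than $n$. The projected fibre therefore contains a manifold of dimension $n+1$. Each equivalence class has dimension at most $n$, so this manifold meets infinitely many classes.

Nearby points of the fibre are stable, have the same pattern, and have $\Sigma\succ0$. By the recurrence argument in Appendix A.1, they have the same summands in (2). They therefore agree on $R(h)$ for all $h\ge1$. They also agree on $\operatorname{Cov}(Az_t)$, which is the right side of (2) at $h=0$. Keeping the covariance of $\nu_t$ fixed gives equality at every lag. ∎

### A.3 Limitations

The guarantees are generic and concern exact autocovariances. We give no sample-complexity or conditioning bound, and recovery may be very ill-conditioned when $n/m$ is large. Theorem 1 uses the number of nonzero coefficients rather than its $\ell_1$ relaxation, and it does not cover estimates wider than the true model. Theorem 1 allows feedback between concepts, but the algorithm of Theorem 3 does not. Corollary 1 leaves the case $m=m^*$ undecided.

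When $n>m$, the identified objects are the dictionary and the relations. The individual values $z_t$ need not be functions of the activations. We have not tested how closely real LLM activations satisfy (1) or A2.
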